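# On the patch size needed to unwrap noisy modulo 1 samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Hölder function on $[0,1]$, observed at $n$ grid points through $y_i=(f(x_i)+\eta_i)\bmod 1$ with Gaussian or uniform noise. Many methods for recovering $f$ process short patches of samples and merge the results linearly. We determine how long the patches must be. Let $C$ be the Chernoff information between the noise and its shift by half a period, and let the patches have length $a\log n/C$. If $a<1$, no such method is asymptotically better than ignoring the data. If $a>1$, the optimal mean squared error is $n^{1-a+o(1)}$ until it meets the usual nonparametric rate. For Lipschitz functions in the plane and Gaussian noise, $w\times w$ patches leave an error floor of $e^{-(C+o(1))w^2}$, however fine the grid.

## 1 Introduction

Self-reset analog-to-digital converters and radar interferometers record a signal only modulo a fixed period. Cucuringu and Tyagi [4, 5] recover a smooth signal from such data by denoising on the unit circle and then unwrapping, with either a quotient tracker (QT) or least squares (OLS). They close [4] by asking for a better understanding of the unwrapping stage, and propose solving the problem on patches and merging the local solutions. Schemes of this kind are widely used; see the review [13].

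Later theory concentrates on denoising. Tyagi [15] identified regimes in which the relaxation of [4] reduces Gaussian noise. Fanuel and Tyagi [8, 9] attained the optimal uniform rates of ordinary regression, with windows of about $n^{2/3}$ samples for Lipschitz $f$. On the negative side, Bamler et al. [1] showed that linear estimators applied to wrapped gradients underestimate slopes. Cycle slips have also been studied for particular sliding-window receivers [2, 6]. We know of no earlier lower bound that covers every way of processing a patch. Our contributions are the following.

1. We prove a lower bound for all estimators that apply arbitrary nonlinear maps to patches and an arbitrary linear map to the results.
2. We give an algorithm that matches this bound, including the constant $C$, on the line and in the plane.
3. We show that the trust region algorithm of [4], with fixed parameters in the range of its Corollary 1, has maximum error at least of order $\log n$. The same holds for any fixed number of iterations.

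**Outline of paper.** Section 2 describes the model. Section 3 defines patch estimators and presents the algorithm. Section 4 contains the main theorems, Section 5 treats the algorithm of [4], and Section 6 lists open questions. The lemmas are proved in the appendix.

## 2 Problem setup

Let $n=N^d$, and let $x_i$, $i\in[N]^d$, be the uniform grid on $[0,1]^d$. For fixed $M>0$ and $\alpha\in(0,1]$, let $\mathcal F$ be the class of functions with $|f(x)-f(x')|\le M\|x-x'\|_\infty^\alpha$. Writing $f_i=f(x_i)$, we observe $y_i=f_i+\eta_i$ in $\mathbb T=\mathbb R/\mathbb Z$. The $\eta_i$ are i.i.d. and follow one of the two models simulated in [4].

1. **Gaussian noise:** $\eta_i\sim\mathcal N(0,\sigma^2)$, for any fixed $\sigma>0$.
2. **Uniform noise:** $\eta_i$ is uniform on $[-\gamma,\gamma]$, with $1/4<\gamma<1/2$.

Let $p$ be the noise density on $\mathbb T$, let $p_t(x)=p(x-t)$, and define the Chernoff information [3]
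$$C=-\log\int_{\mathbb T}\sqrt{p\,p_{1/2}}\in(0,\infty).$$
For uniform noise, $C=\log\frac{2\gamma}{4\gamma-1}$.

Error is measured up to a global shift. With $\Pi$ denoting subtraction of the mean, put $\mathrm{MSE}=\|\Pi(\widehat f-f)\|_2^2/n$. The worst-case error of the estimate $\widehat f=0$ tends to
$$V=\sup_{f\in\mathcal F}\int\Big(f-\int f\Big)^2 .$$

**Notation.** The representative of $t\in\mathbb T$ in $[-1/2,1/2)$ is $\mathrm{wrap}(t)$. For $u\in\mathbb R^n$, the law $P_u=\bigotimes_i p_{u_i}$ has expectation $\mathbb E_u$ and variance $\mathrm{Var}_u$. Constants $K$ may change from line to line. They may depend on the noise, $d,\alpha,M$ and a tolerance $\varepsilon$, but not on $n$, the patch side $w$, or the estimator. Throughout, $n\ge K$, $w\le\log^2n$ and $s=w^d$.

## 3 Patch estimators and a half-circle rule

A *patch* is the intersection of the grid with a cube of $w$ sites per side. A statistic $T$ is *$w$-local* if
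$$T(y)=\sum_{\text{patches }B}F_B(y_B)$$
for bounded Borel functions $F_B$. Their bounds are unrestricted, and they may depend on $B$, $n$ and the noise law. An estimator is $w$-local if each of its coordinates is. We study
$$R_n(w)=\inf_{\widehat f\ w\text{-local}}\ \sup_{f\in\mathcal F}\ \mathbb E_f\,\mathrm{MSE}.$$

This class is closed under linear post-processing of any range. It contains:

- OLS on the graph of [4] that joins sites at distance at most $k$, with $w=k+1$;
- any denoiser of radius $r$ followed by QT or OLS, with $w=2r+k+1$, and hence the methods of [8, 9];
- any method that solves tiles separately, estimates offsets between neighbouring tiles, and reconciles them by least squares or along a fixed tree. Here $w$ is the extent of two neighbouring tiles.

### 3.1 Denoising stage

Unwrapping succeeds when every denoised sample has error slightly below $1/4$. We therefore aim to make larger errors as rare as possible.

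Let $w\ge3$. Let $B_i$ be the cube of side $w-1$ whose lowest corner has coordinates $\min\{i_l,N-w+2\}$. It contains $i$, and $B_i\cup B_j$ lies in a patch whenever $i,j$ are grid neighbours. Fix an even $J\ge4$, put $\bar p=\sup_{|t|\le2/J}p_t$, and define
$$\mathcal L_i(\theta)=\prod_{j\in B_i\setminus\{i\}}\bar p(y_j-\theta),\qquad \theta\in y_i+J^{-1}\mathbb Z\subset\mathbb T .$$
Among the sets $\{\theta':\mathcal L_i(\theta')\ge\mathcal L_i(\theta)\}$, let $S_i$ be the largest that lies in an open half-circle. Let $\Theta_i$ be the midpoint of the shortest arc containing $S_i$. If no such set exists, put $S_i=\emptyset$ and $\Theta_i=y_i$. Write $e_i=\mathrm{wrap}(\Theta_i-f_i)$.

**Lemma 1.** *For every $\varepsilon\in(0,C)$ there are $J$ and $K$ such that, for all $f\in\mathcal F$ and all $i$,*
$$P_f\Big(|e_i|>\tfrac14-\tfrac1{2J}\ \Big|\ y_i\Big)\le\omega:=Ke^{-(C-\varepsilon)s}.$$

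### 3.2 Unwrapping stage and the full algorithm

Let $\nabla$ be the difference operator on the edges of the nearest-neighbour grid, and let $\nabla^\dagger$ be its pseudo-inverse. Let $H$ be the orthogonal projection that averages over $h^d$ nearly equal blocks.

> **Algorithm 1.**
> 1. Compute $\Theta_i$ at every site.
> 2. On each edge $(i,j)$, put $b_{ij}=\mathrm{wrap}(\Theta_j-\Theta_i)$.
> 3. Return $\widehat f=H\nabla^\dagger b$.

Each $b_{ij}$ depends on a single patch, so $\widehat f$ is $w$-local.

**Lemma 2.** *For a suitable $h$, the worst-case expected MSE of Algorithm 1 is at most*

1. *$K\big((w/n)^{2\alpha/(2\alpha+1)}+wn\omega+(n\omega)^2\big)$ if $d=1$;*
2. *$K\big(wn^{-1/2}+s^2\omega\big)$ if $d=2$, $\alpha=1$ and the noise is Gaussian.*

## 4 Analysis for the Gaussian and uniform noise models

**Theorem 1.** *Let $d=1$ and $\beta=2\alpha/(2\alpha+1)$. Under either noise model, let $w=(a+o(1))\log n/C$ with $a\ge0$.*

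1. *If $a<1$, then $R_n(w)\to V$.*
2. *If $1\le a\le1+\beta$, then $R_n(w)=n^{1-a+o(1)}$.*
3. *If $a>1+\beta$, then $R_n(w)\le K(\log n/n)^\beta$. For Gaussian noise, also $R_n(w)\ge n^{-\beta}/K$.*

**Theorem 2.** *Let $d=2$ and $\alpha=1$, and let the noise be Gaussian. For every $\varepsilon\in(0,C)$,*
$$K^{-1}\big(e^{-(C+\varepsilon)w^2}+n^{-1/2}\big)\le R_n(w)\le K\big(e^{-(C-\varepsilon)w^2}+wn^{-1/2}\big).$$
*In particular, consistent recovery is possible if and only if $w\to\infty$.*

We comment on these statements before proving them.

**1.** The obstruction comes from locality. The data do determine $f$, as part 3 of Theorem 1 shows. Below the threshold, no choice of denoiser, bias correction or linear smoothing can extract this information.

**2.** For uniform noise with $\gamma<1/4$ and large $n$, QT applied to the raw data never slips, so $w=2$ suffices. The required length thus jumps from constant to logarithmic at $\gamma=1/4$. The values $\gamma=0.27$ and $0.30$ used in [4] give $C\approx1.91$ and $1.10$.

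**3.** For Gaussian noise, the proof gives $R_n(w)\ge n^{2/d-1}e^{-(C+\varepsilon)s}/K$ for every $d\ge2$. In three dimensions, bounded patches therefore cannot beat $n^{-1/3}$, whereas the Lipschitz regression rate is $n^{-2/5}$.

**Proof of Theorems 1 and 2.** The upper bounds follow from Lemma 2, since $\varepsilon$ is arbitrary. When $a\le1$ or $w\le2$, use $\widehat f=0$ instead.

The lower bounds rest on the next lemma. Call $T$ *invariant* if $T(y+\theta\mathbf 1)=T(y)$ for all $\theta$.

**Lemma 3.** *Let $\varphi$ be a Lipschitz function of the first coordinate. Let $T$ be $w$-local and invariant, with $\mathrm{Var}_{t\varphi}T\le v$ for all $|t|\le1$. For Gaussian noise and any $\varepsilon>0$,*
$$|\mathbb E_\varphi T-\mathbb E_{-\varphi}T|\le\Gamma\sqrt v,\qquad \Gamma=KN^{d/2-1}e^{(C+\varepsilon)s/2},$$
*where $K$ may also depend on $\varphi$. For uniform noise and $d=1$, the same holds with $\Gamma$ multiplied by $\sqrt{\log n}$.*

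The idea is to insert one full turn into the signal across $O(w)$ sites. A statistic that responds to slopes must register this turn. Yet there is a law whose restriction to each patch is within a factor of about $e^{Cs}$ of both the turned and the unturned signal. Locality lets us pay this factor for one patch at a time. The slow turn is reminiscent of the twist of Lieb, Schultz and Mattis [12].

Let $\widehat f$ be $w$-local with worst-case risk $R$. Take $\varphi\in\mathcal F$ as in Lemma 3, put $V_\varphi=\|\Pi\varphi\|_2^2/n$, and define
$$T(y)=\frac1n\int_{\mathbb T}\big\langle\widehat f(y+\theta\mathbf 1),\Pi\varphi\big\rangle\,d\theta .$$
This statistic is $w$-local and invariant. For $|t|\le1$ we have $t\varphi+\theta\in\mathcal F$, so Jensen's inequality and Cauchy–Schwarz give $\mathbb E_{t\varphi}(T-tV_\varphi)^2\le RV_\varphi$. Lemma 3 then yields $2V_\varphi\le(2+\Gamma)\sqrt{RV_\varphi}$, that is,
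$$R_n(w)\ge\frac{V_\varphi}{(1+\Gamma/2)^2}.\tag{4.1}$$

Suppose $d=1$ and $a<1$. Then $\Gamma\to0$ for small $\varepsilon$. Lipschitz functions are uniformly dense in $\mathcal F$, by constant extension and mollification, so $\liminf R_n(w)\ge V$. In the other cases, take $\varphi$ to be $M$ times the first coordinate. Then (4.1) gives the lower bound in part 2 of Theorem 1 and the exponential term in Theorem 2.

It remains to recall the standard Gaussian bound $n^{-2\alpha/(2\alpha+d)}/K$, which holds even for unwrapped data. Take $h\asymp n^{1/(2\alpha+d)}$. On each of $h^d$ disjoint blocks, place a zero-sum bump of height $\asymp h^{-\alpha}$ with unknown sign. Each bump has squared Euclidean norm $\asymp1$, so Assouad's argument [14, Chapter 2] gives risk at least $h^d/(Kn)$. ∎

## 5 Cycle slips of the trust region algorithm

Let $d=1$, let $z_i=e^{2\pi\iota y_i}$ with $\iota=\sqrt{-1}$, and let $L$ be the Laplacian of the graph joining sites at distance at most $k$. The denoiser of [4] minimizes $\lambda g^*Lg-2\,\mathrm{Re}(g^*z)$ over $\|g\|_2^2=n$ and keeps the phases of $g$. Its iterated version is called iQCQP. Every output depends on every sample, so Theorem 1 does not apply. A direct argument gives the following.

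**Proposition 1.** *Fix $f\in\mathcal F$, $k$, $\lambda<1/(4k)$ and a number $t$ of denoising passes. Unwrap by QT or OLS, with the threshold $1/2$ used in [4]. Under either noise model there is $c>0$ such that, with probability tending to one,*
$$\min_{\theta\in\mathbb R}\|\widehat f-f-\theta\mathbf 1\|_\infty\ge c\log n .$$

The proof is in Appendix D.

## 6 Concluding remarks

With linear merging, the patch-based approach proposed in [4] becomes consistent at patch length $\log n/C$. Using shorter patches requires a nonlinear global step, such as data-dependent weights or network flow. Our lower bound does not cover such steps.

We have not determined the behaviour inside the critical window $a=1$. In the plane, uniform noise and the case $\alpha<1$ remain open. So does the behaviour of iQCQP when the number of passes grows with $n$.

## References

[1] R. Bamler, N. Adam, G. Davidson and D. Just. Noise-induced slope distortion in 2-D phase unwrapping by linear estimators with application to SAR interferometry. *IEEE Trans. Geosci. Remote Sens.*, 1998.

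[2] E. Börjeson and P. Larsson-Edefors. Cycle-slip rate analysis of blind phase search DSP circuit implementations. *OFC*, 2020.

[3] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.

[4] M. Cucuringu and H. Tyagi. On denoising modulo 1 samples of a function. *AISTATS*, 2018.

[5] M. Cucuringu and H. Tyagi. Provably robust estimation of modulo 1 samples of a smooth function with applications to phase unwrapping. *JMLR*, 2020.

[6] G. De Jonghe and M. Moeneclaey. Cycle slip analysis of the NDA FF carrier synchronizer based on the Viterbi and Viterbi algorithm. *ICC*, 1994.

[7] T. de Neef and I. Enting. Series expansions from the finite lattice method. *J. Phys. A*, 1977.

[8] M. Fanuel and H. Tyagi. Denoising modulo samples: k-NN regression and tightness of SDP relaxation. arXiv:2009.04850.

[9] M. Fanuel and H. Tyagi. Recovering Hölder smooth functions from noisy modulo samples. arXiv:2112.01610.

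[10] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[11] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

[12] E. Lieb, T. Schultz and D. Mattis. Two soluble models of an antiferromagnetic chain. *Ann. Physics*, 1961.

[13] A. Moevus and M. Mignotte. Partitioning and merging in phase unwrapping: a systematic review of methods and evidence. arXiv:2611.33194.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[15] H. Tyagi. Error analysis for denoising smooth modulo signals on a graph. arXiv:2009.04859.

# Appendix

## A Proof of Lemma 1

Call $(\theta_1,\theta_2,\theta_3)$ *balanced* if $\sum_ja_je^{2\pi\iota\theta_j}=0$ for some probability weights $a_j$. Repetitions are allowed. By Carathéodory's theorem, a finite set lying in no open half-circle contains a balanced triple.

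**An inequality for the wrapped Gaussian.** We claim that every balanced triple satisfies
$$\int_{\mathbb T}\prod_jp_{\theta_j}^{a_j}\le e^{-C}.\tag{A.1}$$
With $\rho=e^{-2\pi^2\sigma^2}$, Jacobi's triple product reads
$$p(x)=\prod_{l\ge1}(1-\rho^{2l})\big(1+2\rho^{2l-1}\cos2\pi x+\rho^{4l-2}\big).$$
Hence $\log p(x)=\Psi(\cos2\pi x)$, where $\Psi$ is increasing and concave on $[-1,1]$. Its even part $\Psi_e$ is nonincreasing on $[0,1]$. Put
$$c_j(x)=\cos2\pi(x-\theta_j),\qquad U=\sum_ja_j\Psi(c_j),\qquad U_0=\Psi_e(\cos2\pi x).$$
Then $\sum_ja_jc_j=0$, both $U$ and $U_0$ are at most $\Psi(0)$, and $\int U=\int U_0$.

Fix $c\in(0,1]$, and let $\chi$ be the affine function that agrees with $\Psi$ at $\pm c$. Since $\chi(0)=\Psi_e(c)$,
$$\Psi_e(c)-U=\sum_ja_j(\chi-\Psi)(c_j).$$
By concavity, $\chi-\Psi$ is nonpositive on $[-c,c]$ and nonnegative elsewhere. Therefore
$$\int(\Psi_e(c)-U)_+\le\int_{|\cos2\pi x|>c}(\chi-\Psi)(\cos2\pi x)\,dx=\int(\Psi_e(c)-U_0)_+ ,$$
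where the equality follows by averaging over $x$ and $x+1/2$.

Thus $\int(t-U)_+\le\int(t-U_0)_+$ for $\Psi_e(1)\le t\le\Psi(0)$. Both sides vanish at $t=\Psi_e(1)$, and hence for smaller $t$. For $x\le\Psi(0)$, the function $e^x$ is an affine function of $x$ plus $\int_{-\infty}^{\Psi(0)}(t-x)_+e^t\,dt$. It follows that $\int e^U\le\int e^{U_0}=e^{-C}$, which is (A.1).

**The error probability.** Condition on $y_i$, which fixes the grid of $J$ phases. Let $\theta^-,\theta^+$ be consecutive grid phases enclosing $f_i$. The shortest arc containing $S_i$ has length at most $1/2-1/J$. So if both $\theta^\pm$ lie in $S_i$, then $|e_i|\le1/4-1/(2J)$.

For large $n$, $f$ varies by at most $1/J$ on $B_i$. The joint density of the other $k=(w-1)^d-1$ samples is then at most $\mathcal L_i(\theta^\pm)$. If $\theta^\pm\notin S_i$, some balanced triple has $\min_j\mathcal L_i(\theta_j)\ge\mathcal L_i(\theta^\pm)$. The failure probability is therefore at most
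$$2J^3\max_{\text{balanced}}\int_{\mathbb T^k}\min_j\mathcal L_i(\theta_j).$$

For Gaussian noise, $\bar p\le e^{\varepsilon/2}p$ when $J$ is large. Bounding the minimum by the weighted geometric mean and applying (A.1), the integral is at most $e^{-(C-\varepsilon/2)k}$.

For uniform noise, $\bar p$ vanishes on an arc of length $g=1-2\gamma-4/J\in(0,1/2)$ and equals $1/(2\gamma)$ elsewhere. The three spacings $t_j$ of a balanced triple are at most $1/2$ and sum to $1$. The three arcs on which $\bar p(\cdot-\theta_j)$ vanishes therefore cover length $\sum_j\min(g,t_j)\ge\sum_j2gt_j=2g$. So the integral is at most $((1-2g)/(2\gamma))^k$, which is again at most $e^{-(C-\varepsilon/2)k}$ for large $J$.

Since $k/s\to1$ as $w\to\infty$, the lemma follows. ∎

## B Proof of Lemma 2

Write $b=\nabla(f+e)+\xi$. For large $n$, each $\xi_{ij}$ lies in $\{0,\pm1\}$, and it vanishes when $|e_i|,|e_j|\le1/4-1/(2J)$. Hence $P_f(\xi_{ij}\ne0)\le2\omega$. Since $\nabla^\dagger\nabla=\Pi$,
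$$\Pi(\widehat f-f)=\Pi(Hf-f)+\Pi He+H\nabla^\dagger\xi .$$

The rule $\Theta_i$ commutes with rotations and reflections of $\mathbb T$. Also $\Theta_i\in y_i+(2J)^{-1}\mathbb Z$, so $e_i$ and $b_{ij}$ equal $-1/2$ with probability zero. For constant $f$, symmetry therefore gives $\mathbb Ee_i=\mathbb E\xi_{ij}=0$.

For general $f$, compare with the constant signal $f_i$, using $\|p-p_t\|_1\le K|t|$. This gives $|\mathbb Ee_i|\le Ks(w/N)^\alpha$. Entries of $e$, and of $\xi$, are independent at distances above $2w$. Consequently
$$\mathbb E\,\mathrm{MSE}\le K\Big(h^{-2\alpha}+\frac{sh^d}n+s^2(w/N)^{2\alpha}\Big)+\frac3n\,\mathbb E\|H\nabla^\dagger\xi\|_2^2.\tag{B.1}$$

**Case 1: $d=1$.** Here $\|\nabla^\dagger\xi\|_\infty\le\|\xi\|_1$ and $\mathbb E\|\xi\|_1^2\le K(wn\omega+(n\omega)^2)$. Take $h=\lceil(n/w)^{1/(2\alpha+1)}\rceil$ in (B.1).

**Case 2: $d=2$.** We first bound $\mathbb E\xi_{ij}$. Let
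$$\xi'=b_{ij}-\mathrm{wrap}(\Theta_j-f_i)+\mathrm{wrap}(\Theta_i-f_i).$$
Under the constant signal $f_i$, this has mean zero and $\mathbb E|\xi'|\le2\omega$. On a patch, the likelihood ratio of $f$ to that signal is within $Ksw/N$ of $1$. Thus $|\mathbb E_f\xi'|\le Ksw\omega/N$.

If $\xi_{ij}\ne\xi'$, then $\Theta_j$ is within $K/N$ of $f_j+1/2$. This confines $y_j$ to a set of measure at most $K/N$. Given $y_j$, the event has probability at most $\omega$, by Lemma 1. Altogether, $|\mathbb E_f\xi_{ij}|\le Ksw\omega/N$.

The eigenvalues of $\nabla^T\nabla$ are
$$4\sin^2\frac{\pi l_1}{2N}+4\sin^2\frac{\pi l_2}{2N}\ge\frac{4(l_1^2+l_2^2)}n,\qquad 0\le l_1,l_2<N.$$
The $l$-th smallest positive eigenvalue is therefore at least $l/(Kn)$. Hence the mean of $\xi$ contributes at most $Ks^3\omega^2\le K\omega$ to (B.1).

The covariance matrix of $\xi$ has norm at most $Ks\omega$, and $H$ is a projection of rank $h^2$. The fluctuation therefore contributes at most
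$$\frac{Ks\omega}n\,\mathrm{tr}\big(H(\nabla^T\nabla)^\dagger\big)\le Ks\omega\sum_{l\le h^2}\frac1l\le Ks\omega\log(2h).$$
Take $h=\lceil\min\{(n/s)^{1/4},e^{Cs/2}\}\rceil$, so that $\log(2h)\le Ks$. ∎

## C Proof of Lemma 3

Let $\varepsilon\le1$. Write $X\lesssim Y$ for $X\le Ke^{c\varepsilon s}Y$, where $c$ depends only on $d$ and $C$. This notation absorbs powers of $w$. Since $\varepsilon$ is arbitrary, it suffices to prove the lemma up to $\lesssim$.

**Step 1: overlap of shifted noise laws.** For all $t\in\mathbb T$ and $k\ge1$,
$$\int\min\big(p^{\otimes k},p_t^{\otimes k}\big)\ge e^{-Ck-K\sqrt k}.\tag{C.1}$$
For uniform noise, this holds because two arcs of length $2\gamma$ overlap in length at least $4\gamma-1$.

For Gaussian noise, the superlevel sets of $\sqrt p$ are centred arcs, by Appendix A. Two arcs overlap least when their centres are antipodal, so $B(t):=\int\sqrt{pp_t}\ge e^{-C}$. The left side of (C.1) equals $B(t)^k\,\mathbb Ee^{-|S|/2}$. Here $S=\sum_{l\le k}\log(p/p_t)(X_l)$, and the $X_l$ are i.i.d. with density $\sqrt{pp_t}/B(t)$. The summands are uniformly bounded, and they are centred by the symmetry $x\mapsto t-x$. Jensen's inequality gives (C.1).

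**Step 2: a smooth substitute for $p$.** For any $\tau>0$ there are $\delta>0$ and a $C^1$ density $q$ on $\mathbb T$ with
$$q_t\le(1+\tau)p\quad\text{and}\quad|q_t'|\le K_\tau\,p\qquad\text{for }|t|\le\delta.\tag{C.2}$$
For Gaussian noise, take $q=p$. For uniform noise, take $\delta$ small, and let $q$ be even, nonincreasing in $|x|$, constant for $|x|\le\gamma-2\delta$, and zero for $|x|\ge\gamma-\delta$. This $q$ is a mixture of uniform laws on centred arcs with half-lengths in $[1/4,1/2]$.

The total variation distance between $p$ and $q$ is at most $\tau$. By (C.1), we may fix first a large integer $m$, and then a small $\tau\le\varepsilon$, such that
$$\int\min\big(q^{\otimes k},q_t^{\otimes k}\big)\ge e^{-(C+\varepsilon)m^d}\qquad\text{for all }t\text{ and all }k\le m^d.\tag{C.3}$$
None of $m,\tau,\delta$ depends on $n$ or $w$.

Put $Q_u=\bigotimes_iq_{u_i}$. Call $u$ *flat* on a set of sites if it varies by at most $\delta$ there. Suppose that set lies in a cube of side $3w+2m$. Then, by (C.2), the marginal of $Q_u$ on it is $\lesssim P_0$ after a common rotation of all coordinates.

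**Step 3: influences.** Let $T$ be any invariant $w$-local statistic with $\mathrm{Var}_0T\le v$. For a set $A$ of sites, let $A^+$ consist of the sites within $\ell_\infty$ distance $w-1$ of $A$. The function $D_A=T-\mathbb E_0[T\mid y_{A^c}]$ depends only on $y_{A^+}$. Put $I_i=\mathbb E_0D_{\{i\}}^2$.

Consider the orthogonal Hoeffding decomposition $T=\sum_ST_S$ under $P_0$ [10, 11]. The term $T_S$ vanishes unless $S$ lies in a patch, and $\mathbb E_0D_A^2=\sum_{S\cap A\ne\emptyset}\mathbb E_0T_S^2$. Hence
$$\sum_iI_i\le sv,\qquad \mathbb E_0D_A^2\le\sum_{i\in A}I_i.\tag{C.4}$$

Let $\mu,\mu'$ be probability laws with the same marginal outside $A$. Suppose that, after a common rotation, their marginals on $A^+$ are at most $\Gamma_0P_0$. Since $T-D_A$ does not depend on $y_A$, Cauchy–Schwarz gives
$$|\mu(T)-\mu'(T)|\le2\sqrt{\Gamma_0}\sum_{i\in A}\sqrt{I_i}.\tag{C.5}$$

Let $G(u)=Q_u(T)$. This function is $C^1$ and is unchanged by adding a constant to $u$. The derivative $\partial_iG(u)$ depends only on the differences of $u$ within $\{i\}^+$. Because $\int q'=0$, we may replace $T$ by $D_{\{i\}}$ when computing it. By (C.2),
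$$|\partial_iG(u)|\lesssim\sqrt{I_i}\qquad\text{if }u\text{ is flat on }\{i\}^+.\tag{C.6}$$

**Step 4: a full turn barely changes the mean.** Partition the grid into cubic *cells* of side $m$, truncated at the boundary. A patch meets at most $r=\lceil w/m\rceil+1$ cells in each direction. Put $\ell=\lceil3r/\delta\rceil$ and $W=(\ell+r)m\le Kw$.

Fix $j\in[N-1]$, and define a ramp $u$ depending on the first coordinate, as follows. It is zero up to and including the layer of cells containing $i_1=j$. It then rises by $1/\ell$ per layer of cells until it reaches $1$ or the grid ends, and it stays at $1$ afterwards. Let $\Sigma_j=\sum_{|i_1-j|\le W}\sqrt{I_i}$. We claim that
$$|G(u)-G(0)|\lesssim e^{Cs/2}\,\Sigma_j.\tag{C.7}$$

On each cell $c$, let $\nu_c$ be the minimum of the marginal densities of $Q_0$ and $Q_u$, normalized to mass one. Put $\nu=\bigotimes_c\nu_c$. Let $\mu$ be either $Q_0$ or $Q_u$. By (C.3), $\nu_c\le e^{(C+\varepsilon)m^d}\mu_c$. Moreover, $\nu_c=\mu_c$ wherever $u\in\{0,1\}$.

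Expanding the product gives $\nu(T)-\mu(T)=\sum_{S\ne\emptyset}X_S$, where $S$ runs over sets of cells and
$$X_S=\int T\,d\Big(\bigotimes_{c\in S}(\nu_c-\mu_c)\otimes\bigotimes_{c\notin S}\mu_c\Big).$$
By locality, $X_S=0$ unless one patch meets every cell of $S$.

We regroup the terms as in the finite lattice method [7]. Let $A$ run over the boxes of the infinite cell lattice in which every side has $r$ or $r-1$ cells. Give $A$ a sign, with one factor $-1$ for each short side. If $S$ spans $l_1,\dots,l_d\le r$ cells in the $d$ directions, the signed number of boxes containing it is
$$\prod_{e=1}^d\big((r-l_e+1)-(r-l_e)\big)=1.$$
Identifying each box with its set of grid sites, we obtain
$$\nu(T)-\mu(T)=\sum_A\pm\big[(\nu_A\otimes\mu_{A^c})(T)-\mu(T)\big].$$

Only boxes meeting $\{0<u<1\}$ contribute, and these lie in $|i_1-j|\le W$. Each $A^+$ meets at most $3r$ layers of cells, so $u$ is flat on it. Thus (C.5) applies to each bracket with
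$$\Gamma_0\lesssim e^{(C+\varepsilon)(rm)^d}\lesssim e^{Cs},$$
because $(rm)^d\le(w+2m)^d\le(1+\varepsilon)s+K$. Each site lies in at most $(2r)^d$ boxes. Hence $|\nu(T)-\mu(T)|\lesssim e^{Cs/2}\Sigma_j$ for both choices of $\mu$, which proves (C.7).

**Step 5: a full turn measures the response to a slope.** Put $\kappa_j=\sum_{i_1>j}\partial_iG(0)$. If $i_1>j+W$, then $u=1$ on $\{i\}^+$, so $\partial_iG(tu)=\partial_iG(0)$ for all $t$. Therefore
$$G(u)-G(0)-\kappa_j=\sum_{j<i_1\le j+W}\Big(\int_0^1u_i\,\partial_iG(tu)\,dt-\partial_iG(0)\Big).$$
By (C.6) and (C.7), $|\kappa_j|\lesssim e^{Cs/2}\Sigma_j$.

Invariance gives $\sum_i\partial_iG(0)=0$. Summing by parts and using (C.4),
$$\Big|\sum_i\varphi_i\,\partial_iG(0)\Big|\le\frac KN\sum_j|\kappa_j|\lesssim\frac{e^{Cs/2}}N\sum_i\sqrt{I_i}\lesssim N^{d/2-1}e^{Cs/2}\sqrt v .$$

Now let $T$ be as in the lemma. For each $|t|\le1$, the statistic $T(\cdot+t\varphi)$ satisfies the hypotheses of Step 3. Integrating the last bound over $t$ gives
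$$|Q_\varphi(T)-Q_{-\varphi}(T)|\lesssim N^{d/2-1}e^{Cs/2}\sqrt v.\tag{C.8}$$
For Gaussian noise $q=p$, and the proof is complete.

**Step 6: from $q$ back to uniform noise.** Let $d=1$. For densities $g,g'$, put $\Delta(g,g')=\int(g-g')^2/(g+g')$. This functional is jointly convex, and
$$\Big|\int D\,(g-g')\Big|^2\le\Delta(g,g')\int D^2(g+g').\tag{C.9}$$

Consider $k\ge2$ independent variables, uniform on arcs with centres $u_i$ and half-lengths $\gamma_i\in[1/4,1/2]$. After a common uniform rotation, their joint density $g_u$ is a constant, independent of $u$, times
$$\Lambda_u(y)=\big|\{\theta\in\mathbb T:|\mathrm{wrap}(y_i-u_i-\theta)|\le\gamma_i\text{ for all }i\}\big|.$$
If $\|u-u'\|_\infty\le\varrho$, then $|\Lambda_u-\Lambda_{u'}|\le k\varrho$. Splitting according to which density is larger,
$$\Delta(g_u,g_{u'})\le\sum_{z\in\{u,u'\}}\int g_z\min\{1,(k\varrho/\Lambda_z)^2\}.$$

If $\Lambda_z<t\le1/4$, then one variable was within $t$ of the lower end of its arc, and a different one was within $t$ of the upper end of its arc. So $\{\Lambda_z<t\}$ has probability at most $4k^2t^2$ under $g_z$. This bound is trivial for $t>1/4$. With $\zeta=4k^4\varrho^2\le1$, we get
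$$\Delta(g_u,g_{u'})\le2\int_0^1\min(1,\zeta/x)\,dx=2\zeta\log(e/\zeta).\tag{C.10}$$
By convexity, (C.10) remains true when some of the variables have law $q_{u_i}$.

For $u=\pm\varphi$, replace $p$ by $q$ one site at a time:
$$P_u(T)-Q_u(T)=\sum_j\mathbb E_{u,j}D_j .$$
Under $\mathbb E_{u,j}$, the variables are independent, with $y_i\sim q_{u_i}$ for $i<j$, $y_i\sim p_{u_i}$ for $i\ge j$, and $y_j'\sim q_{u_j}$. The function $D_j$ is $T(y)$ minus the value of $T$ after $y_j$ is replaced by $y_j'$. It is invariant and depends on at most $2w$ variables. By (C.2), and by (C.4) applied under $P_u$, we have $\sum_j\mathbb E_{u,j}D_j^2\lesssim v$.

On the variables of $D_j$, the centres $\varphi_i$ and $-\varphi_i$ differ by at most $\varrho=Kw/n$ after a common rotation. So (C.10) gives $\Delta\lesssim n^{-2}\log n$. By (C.9) and Cauchy–Schwarz,
$$\sum_j\big|\mathbb E_{\varphi,j}D_j-\mathbb E_{-\varphi,j}D_j\big|\lesssim\frac{\sqrt{\log n}}n\sqrt{nv}.$$
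Adding this to (C.8) proves the lemma. ∎

## D Proof of Proposition 1

By [4, Lemma 1], the minimizer satisfies $(\lambda L+\mu I)g=z$ for some $\mu\ge0$. Since $\|g\|_2=\|z\|_2$ and $\|L\|\le4k$, we have $\mu\ge1-4\lambda k>0$.

Row $i$ of $\mu(\lambda L+\mu I)^{-1}$ is the law of the endpoint of a random walk on the graph, started at $i$. Before each step, the walk stops with probability at least $\mu/(\mu+2\lambda k)$. The rows therefore have uniformly exponential tails. A convex combination of unit vectors from an arc of length $g_0<1/2$ has its phase in that arc and modulus at least $\cos\pi g_0$. So for each $g_0<1/2$ and $\varepsilon>0$, there is a radius $r$ with the following property: if all inputs within distance $r$ of $i$ lie in an arc of length at most $g_0$, then the output at $i$ lies within $\varepsilon$ of that arc.

Choose $a\in(1/4,1/3)$, with $a<\gamma$ in the uniform case. Choose $\varepsilon$ so that $g_0:=1-2a+2(t+2)\varepsilon<1/2$. Let $\psi$ be the staircase with values $0,a,1-a,1,1+a,2-a,\dots$, each held for $2tr+k+1$ sites. Its jumps are at most $1-2a$.

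On a stretch of $c_0\log n$ sites, the noise stays within $\varepsilon$ of $\psi$ modulo 1 with probability at least $n^{-1/2}$, provided $c_0$ is small. By independence of disjoint stretches, this happens on some stretch with probability tending to one. There $f$ varies by less than $\varepsilon$, so after a rotation each $y_i$ is within $2\varepsilon$ of $\psi_i$.

Discard $tr+k$ sites at each end of the stretch. By induction on the passes, the final output at $i$ has a real lift $\Phi_i$ within $(t+2)\varepsilon$ of the interval spanned by $\psi$ on $[i-tr,i+tr]$. For $|i-j|\le k$, these two ranges together meet at most two consecutive steps of $\psi$. Hence $|\Phi_i-\Phi_j|\le g_0<1/2$, and the wrapped differences equal the differences of $\Phi$.

For QT, the residual $x=\widehat f-\Phi$ is therefore constant on the stretch. For OLS, summing the normal equations over all sites up to $l$ gives
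$$\sum_{i\le l<j,\ j-i\le k}(x_j-x_i)=0$$
for each $l$ in the shortened stretch. Expanding into consecutive differences shows that a fixed moving average of $x$, with positive weights and bounded width, is constant there.

In both cases $\widehat f$ varies by at least a constant times $\log n$ along the stretch, while $f$ varies by $o(1)$. ∎
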